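# Every Pivot Rule Is Exponential for the Edge-Following Simplex Method in Second-Order Cone Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider second-order cone programs with $m$ equality constraints and $r$ cones. We study the simplex-type (active-set) method that follows the curved edges of the dual feasible set and, at a vertex, releases a constraint with a negative multiplier. For all $m\ge3$ and $r\ge6m$ we construct a strictly feasible problem and a starting vertex from which this method makes at least $(r/4m)^{m-1}$ pivots under every pivot rule. All vertices of the path are nondegenerate, and each one except the optimum has exactly one improving edge. For fixed $m$ the exponent $m-1$ is best possible for paths through nondegenerate vertices. A second, possibly degenerate, family gives a bound exponential in $m/d$ for all feasible paths, monotone or not, that keep at least $m-d$ constraints active.

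**Keywords:** Second-order cone programming · Simplex-type method · Active-set method · Pivot rules · Lower bounds

## 1 Introduction

In second-order cone programming (SOCP), the sign constraints of linear programming (LP) are replaced by Lorentz cone constraints [1]. Several authors have tried to carry the simplex method over to this setting. Pataki [2] gave a scheme for general cones, Muramatsu [3] treated problems with one nonlinear cone, and Hayashi, Okuno and Ito [4] used a semi-infinite reformulation. Zhadan [5] regards each cone block as one variable and describes a pivot at regular extreme points. He discusses convergence when the solution has $m$ basic blocks, all on the boundaries of their cones. Such blocks are called facet basic variables.

Moves along straight edges do not suffice in general. For example, every extreme point of the disc $\{x\in K^3:x^0=1\}$ is regular, but the disc has no edges and there is no non-basic block that could enter. Thus, contrary to Proposition 6 of [5], facet variables must sometimes change their directions.

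The dual problem provides a natural way to let them turn. A basis of $m$ facet variables corresponds there to a vertex with $m$ active constraints. We release one constraint whose multiplier is negative and follow the curve defined by the other $m-1$ until a new constraint becomes active. This is the classical active-set strategy [6], and for linear constraints it is exactly the simplex method. We ask whether some pivot rule makes it efficient.

In LP, exponential examples are known for many particular rules [7, 8], and recently for all coherent monotone paths [9]. An exponential bound for all rules is impossible, because Kalai [10] showed that an improving path with $r^{O(\log m)}$ pivots always exists. Exponential bounds for all rules of an active-set method were obtained by Disser and Mosis [11] and by Bach, Disser, Huiberts and Mosis [12]. These are the closest earlier results. They maximize a non-concave function over a polytope, so their problems are not convex.

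In the present paper such a bound is proved for a convex problem with a linear objective. For $m\ge3$ and $r\ge6m$, every rule makes at least $(r/4m)^{m-1}$ pivots from a suitable starting vertex (Theorem 1 and Corollary 1). The example has the special form considered in [5]: its primal solution is unique, is a regular extreme point, and has only facet basic variables.

For fixed $m$, the length of the forced path is within a factor $r^{o(1)}$ of the largest possible number of nondegenerate vertices. For large $r$ it exceeds the number of vertices of any $m$-dimensional polytope with $r$ facets, which is $O(r^{\lfloor m/2\rfloor})$ [13].

Theorem 2 gives a weaker exponential bound for a wider class of paths. These paths may release constraints at any point and need not be monotone, provided that at least $m-d$ constraints stay active. Neither theorem covers methods whose dual iterates are infeasible, such as the exchange method of [4] or the method of [5] applied to our primal problem.

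Three ingredients are borrowed. The nested sweeps are in the spirit of deformed products [8]. The change of variables in Proposition 2 is a form of the standard lifting to a paraboloid [14]. The curve in Sect. 5 is the one underlying Nesterov's Chebyshev–Rosenbrock functions [15].

Section 2 defines the method and gives upper bounds. Section 3 studies a recursion with exponentially many breakpoints. In Sect. 4 this recursion is turned into an SOCP problem and the main theorem is proved. Section 5 treats paths with several free directions.

## 2 Statement of the Problem and Basic Definitions

Let $K^n=\{[x^0;\bar x]\in\mathbb R\times\mathbb R^{n-1}:x^0\ge\|\bar x\|\}$. Consider the pair of problems

$$\min\sum_{i=1}^r\langle c_i,x_i\rangle,\qquad \sum_{i=1}^rA_ix_i=b,\quad x_i\in K^{n_i},\tag{1}$$

$$\max\ \langle b,u\rangle,\qquad y_i(u)=c_i-A_i^Tu\in K^{n_i},\quad 1\le i\le r,\tag{2}$$

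where $b,u\in\mathbb R^m$. Constraint $i$ of (2) is *active* if $y_i(u)$ lies on the boundary of its cone. Put $R[y^0;\bar y]=[y^0;-\bar y]$. Near a point where $y_i$ is a nonzero boundary vector, constraint $i$ reads

$$g_i(u)=-\tfrac14\langle y_i,Ry_i\rangle\le0,\qquad\text{and}\qquad\nabla g_i=\tfrac12A_iRy_i .$$

**Definition 1.** A feasible point $u$ of (2) is a *simple* (nondegenerate) *vertex* if the set $J$ of active constraints has exactly $m$ elements, their slacks $y_i$ are nonzero, and their gradients are linearly independent. Its *multipliers* are defined by $b=\sum_{i\in J}\lambda_i\nabla g_i(u)$.

At a simple vertex set $x_i=\frac12\lambda_iRy_i$ for $i\in J$, and $x_i=0$ otherwise. This vector satisfies the equations of (1) and is complementary to $y$. It is feasible exactly when all $\lambda_i\ge0$.

**Proposition 1.** *Let all multipliers at a simple vertex $u$ be positive. Then $x$ and $u$ are the unique solutions of (1) and (2), and both problems are strictly feasible. The point $x$ is a regular extreme point in the sense of [5], with $m$ facet basic variables.*

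*Proof.* Optimality follows from complementarity. Any primal solution is complementary to $y(u)$, so its blocks vanish outside $J$ and are multiples of $Ry_i$ on $J$. The $m$ columns $A_iRy_i$ are independent, so that solution is $x$. Thus $x$ is extreme, and it is regular because its minimal face in the product of the cones has dimension $m$. Any dual solution $\tilde u$ satisfies the $m$ independent equations $\langle x_i,y_i(\tilde u)\rangle=0$, $i\in J$, so it equals $u$.

A short step from $u$ that decreases all active $g_i$ gives a strictly feasible dual point. For the primal problem, add a small multiple of $[1;0]$ to every block of $x$ and restore the equations by changing the $\lambda_i$ slightly. $\square$

Near a simple vertex the active functions $g_i$ are local coordinates. Hence exactly $m$ feasible curves, called *edges*, leave the vertex with $m-1$ constraints active. On the edge where $g_j<0$, the objective changes by $\lambda_jg_j+o(|g_j|)$. It therefore initially increases if $\lambda_j<0$ and initially decreases if $\lambda_j>0$.

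**Definition 2.** A *pivot* of the *edge-following method* chooses an index $j$ with $\lambda_j<0$ and follows the corresponding edge until another constraint becomes active. A *pivot rule* is any way of choosing $j$. It may be randomized and may use all the data and the whole history.

In a general problem the objective can have a stationary point inside an edge, where an active-set method would release a further constraint. This does not occur on the path of Theorem 1.

For linear constraints, a vertex with exactly one negative multiplier $\lambda_j$ is a favourable situation. The identity $\langle b,\tilde u-u\rangle=\sum_{i\in J}\lambda_ig_i(\tilde u)$ shows that constraint $j$ is inactive at every better feasible point. A path consisting of such pivots therefore has length at most $r-m$. We will see that this fails for Lorentz cones.

Write $z'=(z_1,\dots,z_{m-1})$ for $z\in\mathbb R^m$. The next proposition allows us to design the example with nonconvex constraints.

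**Proposition 2.** *Consider maximizing $\langle b,z\rangle$, where $b_m=0$, subject to $f_i(z')-\delta_iz_m\le0$. Suppose that $\delta_i>0$ and that the $f_i$ are polynomials of degree at most two. Choose $M$ so that all functions $f_i+\delta_iM\|z'\|^2$ are convex. Then the substitution*

$$u'=z',\qquad u_m=z_m+M\|z'\|^2\tag{3}$$

*gives a problem (2) with cones of dimension $m+1$ and nowhere vanishing slacks. Objective values, active sets, independence of gradients and multipliers are preserved.*

*Proof.* The map (3) is a diffeomorphism that preserves the objective. Constraint $i$ becomes $g_i(u)=\|F_iu'\|^2-\ell_i(u)\le0$, with a square matrix $F_i$ and an affine function $\ell_i$. This is equivalent to

$$y_i=[\ell_i+1;\ \ell_i-1;\ 2F_iu']\in K^{m+1}.$$

Here $y_i\ne0$ and $g_i=-\frac14\langle y_i,Ry_i\rangle$. The remaining assertions follow from the chain rule. $\square$

A linear inequality in $u$ is represented in the same way, with $F_i=0$.

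**Proposition 3.** *Problem (2) has at most $2^m\binom rm$ simple vertices. For fixed $m\ge3$ and $\eta>0$, it has $O(r^{m-1+\eta})$ of them.*

*Proof.* A simple vertex is a nonsingular solution of $m$ quadratic equations. Bézout's theorem gives the first bound.

For the second we use Sharir's theorem [16]. It states that the upper envelope of $r$ semialgebraic functions of $m-1$ variables, of bounded description complexity and in general position, has $O(r^{m-1+\eta})$ vertices.

If a simple vertex exists, then so does a strictly feasible point, which we take as the origin. Each constraint defines a convex set by one quadratic and one linear inequality. The gauge of this set therefore has description complexity bounded in terms of $m$. Restrict the $r$ gauges to the $2m$ hyperplanes $u_j=\pm1$. The ray through a simple vertex meets one of these hyperplanes at a vertex of the upper envelope, where $m$ graphs cross transversally. Such vertices survive small perturbations, so general position may be assumed. $\square$

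## 3 Chains and Their Ties

Fix integers $m\ge3$ and $k\ge2$, and put

$$H=1000k,\quad L=10H^5,\quad \sigma=\frac1{4H},\quad\gamma=\frac1{H^2},\quad Z=LH^m,\quad\theta=\frac1{4Z}.$$

We use three kinds of functions, all called *labels*:

$$\begin{aligned}
&\text{arcs:}&&\alpha_j(v)=H(v-j)(j+1-v),&&0\le j\le k,\\
&\text{covers:}&&\beta_j(s,v)=L\left(s-j+\tfrac14\right)(j+\sigma-s)+\tfrac14v(H-v),&&1\le j\le k,\\
&\text{the ramp:}&&\varphi(v)=20k\left(v-k-\tfrac12\right).
\end{aligned}$$

Their *weights* are

$$\omega_{\alpha_j}=1+\theta(j+1),\qquad\omega_{\beta_j}=1,\qquad\omega_\varphi=1+\theta(H/8-v).$$

For $|v|\le Z$ all weights lie in $[\frac12,\frac32]$. Note that

$$\alpha_j(v)-\alpha_{j-1}(v)=2H(v-j).\tag{4}$$

Thus $\alpha_j$ is the largest arc on $[j,j+1]$.

The set $Q_2$ of labels of *level* 2 consists of the arcs, evaluated at $v=z_1$. For $3\le l\le m$, the set $Q_l$ consists of all labels, evaluated at $(s,v)=(z_{l-2},z_{l-1})$.

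**Definition 3.** A point $z\in\mathbb R^m$ is a *chain* if $z_1\in[\frac12,k+\frac12]$ and

$$\Big|z_l-\max_{q\in Q_l}q\Big|\le0.01,\qquad2\le l\le m.$$

A label *leads* at level $l$ if its value is within $0.02$ of this maximum.

When $z_{l-1}$ increases through $[\frac12,k+\frac12]$, the arcs make $z_l$ fall and rise $k$ times. Changes of arc at the next level must be prevented while $z_l$ falls, because they would give multipliers of the wrong sign. The covers hide the arcs during these falls, and the ramp keeps the deeper coordinates out of the way.

Arcs and covers are at most $L$, and for $l\ge3$ the maximum is at least $\varphi(z_{l-1})$. By induction, every chain and every initial part of a chain satisfies

$$|z_l|\le LH^{l-1}<Z.\tag{5}$$

**Proposition 4.** *Suppose that more than one label leads at level $l$ of a chain. Then exactly two labels lead there, and they can be named $q^-,q^+$ so that the following statements hold.*

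*(a) Each level $i$ with $2\le i<l$ has exactly one leading label $q_i$, and it is an arc.*

*(b) For $\Delta=q^+-q^-$, the numbers*

$$\rho_{l-1}=\frac{\partial\Delta}{\partial z_{l-1}},\qquad\rho_i=\frac{\partial\Delta}{\partial z_i}+\rho_{i+1}\,q_{i+1}'(z_i),\quad i=l-2,\dots,1,$$

*are all at least 1.*

*(c) $\omega_{q^+}\ge\omega_{q^-}+\theta$.*

*In particular, at most one level of a chain has more than one leading label.*

*Proof.* We use three terms.

- An index $i$ is *rising* if each of the levels $2,\dots,i$ has exactly one leading label, which is an arc with derivative at least 1. The index 1 is always rising.
- A level $i$ is *running* if $i-1$ is rising, $z_{i-1}\in[\frac12,k+\frac12]$, and only arcs lead at level $i$.
- A level $i$ is *parked* if $z_i\ge k+2$ and, in addition, either $z_{i-1}\notin[0.7,k+0.1]$ or $z_i\ge H^3$.

Level 2 is running. By (4), the only pairs that can lead there are $(q^-,q^+)=(\alpha_{j-1},\alpha_j)$, and they satisfy (a)–(c).

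Let $l\ge3$ and write $(s,v,w)=(z_{l-2},z_{l-1},z_l)$. Assuming that level $l-1$ is running or parked, we show the same for level $l$ and list the pairs that can lead there.

Suppose first that level $l-1$ is parked. Then all arcs at $v$ are negative and $\varphi(v)\ge30k$. The covers are negative too. Indeed, if $s\notin[0.7,k+0.1]$, then $\beta_j\le-0.01L+H^2/16$. If $v\ge H^3$, then $\beta_j\le L/50-H^6/8$. So only $\varphi$ leads, and level $l$ is parked.

Now let level $l-1$ be running. Then $-0.01\le v\le H/4+0.01$. Hence both $\frac14v(H-v)$ and $\max\{\varphi(v),\alpha_0(v),\dots,\alpha_k(v)\}$ have absolute value at most $H^2/16$. Put $I_j=[j-\frac14,j+\sigma]$. If $s$ is at distance at least $\gamma$ from both ends of $I_j$, then the first term of $\beta_j$ has absolute value at least $L\gamma/8=1.25H^3$. This term is positive inside $I_j$ and negative outside. There are four cases.

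*Case 1: $s\in I_j$, at distance at least $\gamma$ from its ends.* Only $\beta_j$ leads and $w\ge H^3$. Level $l$ is parked.

*Case 2: $|s-(j-\frac14)|<\gamma$.* At level $l-1$ only $\alpha_{j-1}$ leads. We have $|\alpha_{j-1}'(s)|\le H$ and $|v-3H/16|\le1$. At level $l$ the arcs are negative and $\varphi(v)\ge30k$, so this level is parked. The only possible pair is $(q^-,q^+)=(\varphi,\beta_j)$. For it,

$$\partial_v\Delta=\tfrac14(H-2v)-20k\in[1,H],\qquad\partial_s\Delta\ge L/4.$$

Thus $\rho_{l-1}\ge1$ and $\rho_{l-2}\ge L/4-H^2\ge1$. Statement (c) holds because $H/8-v\le-1$.

*Case 3: $|s-(j+\sigma)|<\gamma$.* By (4), only $\alpha_j$ leads at level $l-1$. The index $l-1$ is rising, and $v\in[0.23,0.27]$. We have $\alpha_0(v)\ge H/6$, while the other arcs and the ramp are negative. So level $l$ is parked, and the only possible pair is $(q^-,q^+)=(\beta_j,\alpha_0)$. It satisfies (c), and

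$$\partial_v\Delta=H(1-2v)-\tfrac14(H-2v)\ge1,\qquad\partial_s\Delta>0.$$

*Case 4: $s$ is at distance at least $\gamma$ from every $I_j$.* No cover leads. If $v\ge k+2$, then only $\varphi$ leads and level $l$ is parked.

Let $v<k+2$. The largest arc at $s$ is then below $0.004H$, so $s$ is within $0.01$ of some $j\in\{1,\dots,k\}$. Since $s\notin I_j$, we get $j+\sigma<s<j+0.01$. Hence only $\alpha_j$ leads at level $l-1$, the index $l-1$ is rising, and $v\ge0.23$. Three possibilities remain.

(i) $v<\frac12$. Only $\alpha_0$ leads, and $\alpha_0(v)\ge H/6$. Level $l$ is parked.

(ii) $\frac12\le v\le k+\frac12$. The ramp is at least $5k$ below the largest arc, so level $l$ is running. The possible pairs are $(\alpha_{i-1},\alpha_i)$. They satisfy (c), with $\partial_v\Delta=2H$ and $\partial_s\Delta=0$.

(iii) $k+\frac12<v<k+2$. Here $\max\{\alpha_k(v),\varphi(v)\}\ge5k$, so level $l$ is parked. The only possible pair is $(\alpha_k,\varphi)$. Since $\alpha_k'(v)<0$, we have $\partial_v\Delta\ge20k$, and $\partial_s\Delta=0$. Statement (c) holds because $H/8-v\ge k+2$.

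In every case with two leading labels, the index $l-2$ is rising and level $l-1$ has a single leading arc. This gives (a). For the pairs in Cases 3 and 4 the index $l-1$ is rising as well, so the stated derivatives give $\rho_{l-1},\rho_{l-2}\ge1$. In Case 2 this was checked directly. The remaining $\rho_i$ are obtained by multiplying by derivatives that are at least 1, which proves (b). The last assertion follows from (a). $\square$

## 4 Updating of Vertices Along the Curve of Chains

Let $z^*$ be the chain with $z_1^*=k+\frac12$ and $z_l^*=\max_{q\in Q_l}q$ exactly. For a small $\varepsilon>0$ put $\delta_l=\varepsilon^{3m-l}$, $2\le l<m$. We maximize

$$\langle b,z\rangle=z_1-\sum_{l=2}^{m-1}\varepsilon^lz_l$$

subject to one constraint for each label of each level:

$$\begin{aligned}
h_{l,q}(z)&=\omega_q\,(q-z_l)-\delta_l\,(z_m-z_m^*)\le0,&&q\in Q_l,\quad2\le l<m,\\
h_{m,q}(z)&=q-z_m\le0,&&q\in Q_m.
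\end{aligned}\tag{6}$$

The only nonconstant weight belongs to the affine label $\varphi$. Hence all constraints (6) have the form required in Proposition 2.

Call a quantity *moderate* if its absolute value is at most $H^{Cm^2}$, with an absolute constant $C$. On the cube $[-Z,Z]^m$, the labels, the weights, the reciprocal weights and their first two derivatives are bounded by $H^{Cm}$. Products of $m$ such quantities are therefore moderate. In the proofs of this section, $O(\cdot)$ hides moderate factors that do not depend on $\varepsilon$. We take $\varepsilon=H^{-C'm^2}$, where $C'$ is a sufficiently large absolute integer constant.

**Proposition 5.** *For each $t\in[\frac12,k+\frac12]$, the cube $[-Z,Z]^m$ contains exactly one point $z(t)$ with $z_1=t$ that satisfies (6) and has an active constraint at every level. This point is a chain, and its active labels lead. The map $z(\cdot)$ has a moderate Lipschitz constant, $z(k+\frac12)=z^*$, and*

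$$\langle b,z(t_2)-z(t_1)\rangle\ge\tfrac12(t_2-t_1)\qquad\text{for }t_2\ge t_1.\tag{7}$$

*Proof.* For $|\tau|\le Z$ put $z_1=t$ and define successively

$$z_l=\max_{q\in Q_l}\Big(q-\frac{\delta_l(\tau-z_m^*)}{\omega_q}\Big),\quad2\le l<m,\qquad\Phi(t,\tau)=\max_{q\in Q_m}q.$$

By induction and (5), the weights lie in $[\frac12,\frac32]$ and the corrections to the labels are at most $4Z\varepsilon\le0.01$ in absolute value. Also $|\Phi|\le Z$. The required points correspond exactly to the solutions $\tau=z_m$ of $\tau=\Phi(t,\tau)$.

All the functions just defined are Lipschitz, with a moderate constant in $t$ and a constant $O(\varepsilon)$ in $\tau$. So the fixed point exists, is unique, and depends on $t$ with a moderate Lipschitz constant. For $t=k+\frac12$ it is $z_m^*$.

An active label maximizes the corrected value, so it leads. Inequality (7) follows from the Lipschitz bound and $b=e_1+O(\varepsilon^2)$, where $e_i$ denotes the $i$-th unit vector. $\square$

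Denote this curve by $\Gamma$. A point of $\Gamma$ is a *tie* if some level has more than one active constraint. By Proposition 4, a tie has exactly $m$ active constraints. Every other point of $\Gamma$ has exactly $m-1$. The two ends of $\Gamma$ are not ties, since one arc leads there at level 2 and only the ramp leads at the other levels.

**Proposition 6.** *The curve $\Gamma$ contains at least $k^{m-1}$ ties with pairwise different active sets.*

*Proof.* Call an interval of values of $t$ an *$l$-sweep* if level $l+1$ is running on it and $z_l$ passes from $\frac12$ to $k+\frac12$. The whole interval is a 1-sweep.

Take an $l$-sweep with $l\le m-2$, and let $1\le j\le k$. By continuity, it has a subinterval on which $z_l$ passes from $j+\sigma+\gamma$ to $j+\frac14$ and stays between these values. The active label of level $l+1$ is $\alpha_j$ there. Moreover, $z_{l+1}$ passes from below $\frac12$ to above $k+\frac12$. By Case 4(ii) above, this subinterval contains an $(l+1)$-sweep.

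We obtain $k^{m-2}$ different $(m-1)$-sweeps, distinguished by the active arcs of levels $2,\dots,m-1$. In each of them, and for each $1\le j\le k$, take a subinterval on which $z_{m-1}$ crosses $[j-\frac12,j+\frac12]$ without leaving it. At level $m$, only $\alpha_{j-1}$ is active at its start and only $\alpha_j$ at its end. The sets on which these two labels are active are closed and cover the subinterval, so they intersect. $\square$

**Proposition 7.** *At every point of $\Gamma$, the vector $b$ and the gradients of active constraints, one from each level, are linearly independent. At a tie the $m$ active gradients are independent, the multiplier of $q^-$ is negative, and all other multipliers are positive.*

*Proof.* Choose an active label $q_i$ at each level $i$. At the level of a tie choose $q^+$. Put $N_i=\nabla q_i-e_i$. Let $\omega_i$ be the weight of $q_i$, where all weights at level $m$ are now taken to be 1. For an active constraint with $i<m$ we have $q_i-z_i=O(\delta_i)$. Hence

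$$\nabla h_{i,q_i}=\omega_iN_i+O(\varepsilon^{2m+1}).\tag{8}$$

The vectors $e_1,N_2,\dots,N_m$ form a triangular matrix with diagonal entries $\pm1$, and its inverse is moderate. Together with (8) and $b=e_1+O(\varepsilon^2)$, this proves the first assertion. Back substitution gives

$$b=\kappa e_1+\sum_{i=2}^m\nu_iN_i,\qquad\kappa=1+O(\varepsilon^2),\quad\nu_m=0,\quad\nu_i=\varepsilon^i+O(\varepsilon^{i+1})\ \ (i<m).\tag{9}$$

Let there be a tie at level $l$, and put $N^-=\nabla q^--e_l$. Then $N_l-N^-=\nabla\Delta$. The recursion in Proposition 4(b) says exactly that

$$N_l-N^-+\sum_{i=2}^{l-1}\rho_iN_i=\rho_1e_1.\tag{10}$$

The numbers $\rho_i$ are moderate and at least 1. So $N^-,N_2,\dots,N_m$ form a basis with a moderate inverse. Relation (8) holds for $q^-$ as well, and thus the active gradients also form such a basis.

Put $\mu=\kappa/\rho_1$. This number is positive and has a moderate reciprocal. Substituting (10) into (9), we find that up to errors $O(\varepsilon^{2m+1})$ the multipliers are

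$$\lambda^-=-\frac{\mu}{\omega_{q^-}},\qquad\lambda^+=\frac{\mu+\nu_l}{\omega_{q^+}},\qquad\lambda_i=\frac{\mu\rho_i+\nu_i}{\omega_i}\ \ (i<l),\qquad\lambda_i=\frac{\nu_i}{\omega_i}\ \ (i>l).$$

This gives all the required signs, except that of $\lambda_m$ when $l<m$. For that multiplier we use the last coordinate of the exact multiplier equation. Since $b_m=0$, it reads

$$\lambda_m=-\delta_l(\lambda^-+\lambda^+)-\sum_{2\le i<m,\ i\ne l}\delta_i\lambda_i.$$

By Proposition 4(c), $\lambda^-+\lambda^+\le-\frac49\mu\theta+O(\varepsilon^2)$. For $i<l$ we have $\delta_i\lambda_i=O(\varepsilon\delta_l)$. For $l<i<m$ we have $\delta_i\lambda_i=O(\varepsilon^{3m})=O(\varepsilon\delta_l)$. Therefore

$$\lambda_m\ge\delta_l\big(\tfrac49\mu\theta-O(\varepsilon)\big)>0.\qquad\square$$

**Theorem 1.** *Let $m\ge3$, $k\ge2$ and $r=(2m-3)(k+1)+1$. There exist problems (1), (2) with $r$ cones of dimension $m+1$, and a simple vertex $u^0$, with the following properties.*

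1. *Both problems are strictly feasible and have unique solutions. The primal solution is a regular extreme point with only facet basic variables.*
2. *Starting from $u^0$, the edge-following method reaches the solution after at least $k^{m-1}$ pivots, whatever the pivot rule. All vertices visited are simple. Each one except the last has one negative and $m-1$ positive multipliers, and the objective has no stationary point on the edges traversed.*
3. *Consider any continuous feasible path from $u^0$ to the solution, along which the objective does not decrease and at least $m-1$ constraints are always active. It passes through all these vertices.*
4. *Written with convex quadratic inequalities, problem (2) has rational coefficients of at most $Cm^3\log k$ bits each, where $C$ is an absolute constant.*

*Proof.* Apply Proposition 2 to (6) with $M=\varepsilon^{-3m}$. This value is admissible, since the Hessians in (6) are moderate and $\delta_lM\ge\varepsilon^{-2}$. We obtain $(k+1)+(m-2)(2k+2)=r-1$ convex constraints $g_i\le0$. Let $u(t)$ be the image of $z(t)$, and keep the name $\Gamma$ for this curve. Let $u^*=u(k+\frac12)$, and let $J^*$ be its set of $m-1$ active constraints. Add the linear constraint

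$$\langle a,u-u^*\rangle\le0,\qquad a=b-\varepsilon M^{-2}\sum_{i\in J^*}\nabla g_i(u^*).\tag{11}$$

The gradients in (11) and the Lipschitz constant of $u(\cdot)$ are $O(M)$. By (7), the function $\langle a,u(t)\rangle$ is therefore strictly increasing. So $\Gamma$ is feasible, and (11) is active on it only at $u^*$.

By the first assertion of Proposition 7, $u^*$ is a simple vertex. By (11), its multipliers are positive. Proposition 1 now gives property 1. The data and the point $z^*$ are rational, and $\log(1/\varepsilon)=C'm^2\log H$. This gives property 4.

By Proposition 7 every tie is a simple vertex. The ties form a closed set of isolated points of $\Gamma$, so there are finitely many. Let $u^0$ be the first one.

Consider a point $u(t)$ with $\frac12<t<k+\frac12$. We claim that all nearby feasible points with at least $m-1$ active constraints and no smaller objective value lie on $\Gamma$. If $u(t)$ is not a tie, such points have the same active set as $u(t)$. If it is a tie, Proposition 7 shows that they lie on the edge that releases $q^-$. In both cases they have an active constraint at every level, and the claim follows from (5) and the uniqueness in Proposition 5.

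Since $\Gamma$ is closed and $u^*$ is the unique solution, a path as in property 3 cannot leave $\Gamma$. It must therefore pass through every tie. This proves property 3.

In particular, the method moves from each tie along $\Gamma$ to the next tie, and finally to $u^*$. There is no stationary point on these edges, because $b$ is never in the span of their $m-1$ gradients. Proposition 6 completes the proof of property 2. $\square$

**Corollary 1.** *For all $m\ge3$ and $r\ge6m$, there exist a strictly feasible pair (1), (2) with $r$ cones and a starting vertex from which the edge-following method makes at least $(r/4m)^{m-1}$ pivots under every rule. Conversely, in every problem, an improving path through simple vertices has at most $(2er/m)^m$ pivots. For fixed $m$ and $\eta>0$ it has $O(r^{m-1+\eta})$ pivots.*

*Proof.* Take $k=\lfloor r/2m\rfloor-1$. Then $k\ge\max\{2,r/4m\}$, and Theorem 1 uses at most $r$ cones. Complete the problem with constraints whose slacks are constant interior vectors. The upper bounds follow from Proposition 3. $\square$

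The same example also concerns primal feasible sets. Taking $y$ as the variable turns (2) into a problem of the form (1), with $n=r(m+1)$ variables and $n-m$ equations. The boundaries of the constraints obtained from (6) contain no segments, so every point of $\Gamma$ is an extreme point. Its minimal face in the product of the cones has dimension at most $n-m(m-1)<n-m$. Thus the whole forced path consists of irregular extreme points, the case left open in [5].

## 5 Case of Several Free Directions

A method may try to escape from Theorem 1 by releasing constraints between vertices, or by letting the objective decrease. A simpler construction shows that the worst case remains exponential as long as the number of free directions is bounded. Nondegeneracy is not claimed in this section.

**Theorem 2.** *Let $d\ge1$, $p\ge2$ and $m=d(p+1)+1$. There exist a problem (2) with $m+d+1$ cones and a feasible point $u^0$ with the following properties.*

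1. *Some monotone feasible path from $u^0$ to a solution keeps at least $m-1$ constraints active.*
2. *Every continuous feasible path from $u^0$ to a solution that keeps at least $m-d$ constraints active, monotone or not, changes its active set at least $2^p-2$ times.*

*Proof.* We maximize $t$ subject to $-1\le t\le1$ and $d$ copies of the following system. Each copy has its own variables $z_1,\dots,z_p,w$, and $z_0=t$ is common to all copies. Put $T(v)=2v^2-1$, $\delta=6^{-p}$ and

$$s_0=w,\qquad s_i=w+z_i-T(z_{i-1}),\quad1\le i\le p.$$

The constraints of a copy are $s_0,\dots,s_p\ge0$ and the *cut*

$$s_0+\dots+s_p\ge\delta z_p(2-z_p).\tag{12}$$

The substitution $w=\tilde w-z_p^2$ makes all of them convex quadratic inequalities. They are written as cone constraints in the same way as in Proposition 2. There are $m$ variables and $d(p+2)+2=m+d+1$ constraints.

Suppose that $|z_i-T(z_{i-1})|\le\delta$ for all $i$. Let $T^i$ denote the $i$-th iterate of $T$, and put $D_i=|z_i-T^i(t)|$. As long as $D_{i-1}\le1$, we have $D_i\le6D_{i-1}+\delta$. Hence

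$$D_i\le\delta(6^i-1)/5\le\tfrac15,\qquad 1\le i\le p.\tag{13}$$

For $w\in[0,\delta]$, define $z_i=T(z_{i-1})-w$, so that $s_1=\dots=s_p=0$. By (13), $|z_i|\le1.2$ and $|\partial z_p/\partial w|\le6^p/5$. The map $w\mapsto\max\{0,\delta z_p(2-z_p)\}$ is therefore a contraction of $[0,\delta]$, with constant at most $0.88$. Its fixed point depends continuously on $t$ and gives a feasible point at which either $s_0=0$ or the cut is active. Using it in all copies, we obtain a path from $t=-1$ to $t=1$ with at least $d(p+1)=m-1$ active constraints. Let $u^0$ be its initial point. This proves property 1.

Now put $t_j=\cos(j\pi/2^p)$ for $0<j<2^p$, so that $T^p(t_j)=(-1)^j$.

Let $j$ be odd, and suppose that a cut is active at a feasible point with $t=t_j$. Then $\sum_i s_i\le\delta$ in that copy, so $|z_i-T(z_{i-1})|=|s_i-s_0|\le\delta$. By (13), $z_p\le-\frac45$. The right side of (12) is then negative, which is impossible. So no cut is active when $t=t_j$.

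Let $j$ be even. If all $s_i$ of a copy vanished at $t=t_j$, then $z_p=1$ and (12) would be violated. A feasible point with $t=t_j$ and no active cut therefore has at most $dp=m-d-1$ active constraints. So on the paths of property 2, some cut is active whenever $t=t_j$.

Such a path reaches the $2^p-1$ values $t_j$ in order, and its active sets at consecutive ones differ. $\square$

## 6 Conclusion

No pivot rule makes the edge-following simplex method for SOCP polynomial, even when the solution has the regular form considered in [5]. In fixed dimension $m\ge3$, a forced path through simple vertices can have $\Omega(r^{m-1})$ pivots, and this exponent is optimal. Thus Kalai's quasi-polynomial bound for improving paths does not extend from linear constraints to the curved edges of convex quadratic ones.

A simplex-type method with a polynomial worst-case bound must work differently, for example by using infeasible dual iterates or by leaving many directions free. Our results do not decide whether short paths always exist when arbitrary curves of extreme points are allowed.
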